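\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}

\title{Matrices with bounded elements for the recovery of sparse vectors from the minimal number of measurements.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
When $2m-1$ is prime, we give an explicit $m\times 2m$ matrix with elements $0,\pm1$ and no zero maximal minor, together with an almost linear recovery algorithm. For arbitrary $d\ge m$ we give a randomized construction of an $m\times d$ integer matrix $\Phi$ with no zero maximal minor and with elements of $O_\eps(\log^2(2d/m))$ bits. For this matrix all solutions of $\Phi x=y$ with at most $(1-\eps)m$ nonzero coordinates are found in polynomial time. In particular, if $d=O(s)$, then exactly $2s$ measurements with bounded integer coefficients suffice for the efficient recovery of every $s$-sparse integer vector.
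\end{abstract}

Let $x\in\Z^d$ have $\|x\|_0\le s$ nonzero coordinates, $2s\le d$, and suppose that we observe $y=\Phi x$ for an $m\times d$ matrix $\Phi$. To determine every such $x$ one needs $m\ge 2s$. For $m=2s$ it is necessary and sufficient (for an integer matrix) that all $m\times m$ minors of $\Phi$ be nonzero. Matrices with this property are called MDS, or full spark. With an integer matrix, noise smaller than $1/2$ in each measurement is removed by rounding, so one wants $|\Phi|=\max|\phi_{ij}|$ to be small.

Fukshansky, Needell and Sudakov \cite{FKS} showed that for large $m$ random matrices give integer MDS matrices with $|\Phi|=1$, $d=1.2938\,m$, and with $|\Phi|=O((d/m)^2)$. They also proved that $d=O(|\Phi|^2m)$ is necessary; this was improved in \cite{K}, \cite{KS}. Karingula and Lovett \cite{KL} obtained $|\Phi|\le (Cd/m)^C$ for all $m\le d$. So the elements can be bounded when $d=O(m)$, but no efficient recovery algorithm is known for these random matrices.

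Konyagin and Sudakov \cite{KS} constructed explicit matrices from the Vandermonde matrix modulo a prime $p\ge d$, and Ryutin \cite{R} recovered $x$ for them by finding its $p$-adic digits one at a time. Here the bound is $|\Phi|\le p^{1-1/m}$, which is of order $d$ when $d=O(m)$. The recent algorithms for list decoding Reed--Solomon codes up to capacity \cite{BCP} also work with a prime $p\ge d$. It was asked in \cite{FKS} whether matrices with bounded elements can be given explicitly. In \cite[Section 1.4]{KL} the authors ask for explicit MDS matrices of constant rate $m/d$ over an alphabet of constant size, and for efficient decoding algorithms. These two questions are our subject.

We rely on the following known facts.

(A) For polynomials of degree at most $p$ over $\F_p$, interpolation and evaluation at all points of $\F_p$ take $p\log^{O(1)}p$ bit operations. The same bound holds for finding the minimal polynomial of a linear recurrence of order at most $s\le p$ from $2s$ terms. Integer convolution and change of base take almost linear time. See \cite{GG}.

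(B) Let $p$ be an odd prime and $F_j=\F_{p^2}(x_0,\dots,x_j)$, where $x_{i+1}^2=(x_i^2+1)/(2x_i)$. By \cite{GSR}, $[F_j:F_0]=2^j$, the pole of $x_0$ is totally ramified, $2(p-1)$ rational places of $F_0$ split completely, and at most six places ramify, all tamely. Hence $F_j$ has genus at most $2^{j+1}$ and at least $(p-1)2^{j+1}+1$ rational places. Taking the least suitable $j$, we get for every $N$ a function field over $\F_{p^2}$ with more than $N$ rational places and genus at most $2N/(p-1)$. Bases of its Riemann--Roch spaces of degree $O(N)$, and their values at these places, can be computed in time polynomial in $N$ and $p$ (see \cite{He}).

(C) Nonempty closed sets $A,B\subset\mathbb R/\Z$ satisfy $|A+B|\ge\min(1,|A|+|B|)$, where $|\cdot|$ is the measure \cite{Kn}.

(D) If $X$ is hypergeometric and $\mathsf EX\le(1-\theta)x_0$, $0<\theta<1$, then $\mathsf P(X\ge x_0)\le e^{-\theta^2x_0/2}$. This is the Chernoff bound, valid for sampling without replacement by \cite{Ho}.

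\begin{theorem}
Let $r,m\ge2$ and let $p=r(m-1)+1$ be prime. Let $\chi$ be a multiplicative character modulo $p$ of order $r$, with $\chi(0)=0$. Define the $m\times(p+1)$ matrix $\Phi$ by
$$\phi_{ij}=\chi(j-i),\quad \phi_{i\infty}=1,\qquad 0\le i<m,\ \ 0\le j<p.$$
Then $\Phi$ is MDS. For fixed $r$, a deterministic algorithm finds any $x\in\Z^{p+1}$ with $\|x\|_0\le m/2$ from $\Phi x$ in $(m\log 2M)^{1+o(1)}$ bit operations, where $M=\max(1,\|x\|_\infty)$.

In particular, if $2m-1$ is prime, the Legendre symbol gives an $m\times 2m$ MDS matrix with elements $0,\pm1$.
\end{theorem}

Deleting columns, we get explicit integer MDS matrices with $|\Phi|=1$ of every rate at least $1/2$. They are wider than the random matrices of \cite{FKS}. In fact the union bound used there cannot reach $d=1.65\,m$, because two random rows of length $m$ with values $0,\pm1$ coincide with probability at least $3^{-m}$. For rate about $1/r$ the alphabet in Theorem 1 consists of $0$ and the $r$-th roots of unity, and its size is optimal to within one symbol (Remark 1). The second theorem gives bounded \emph{integer} elements at every constant rate.

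\begin{theorem}
Fix $0<\eps\le1/2$. For $2\le m\le d$, a randomized algorithm running in time polynomial in $d$ constructs an $m\times d$ integer matrix $\Phi$, with auxiliary data for decoding, such that
$$\log|\Phi|\le C\eps^{-4}\log^2(2d/m),$$
where $C$ is absolute. With probability at least $1-1/d$ the following holds. The matrix $\Phi$ is MDS, and for every $y\in\Z^m$ a deterministic algorithm lists all $x\in\Q^d$ with
$$\Phi x=y,\qquad \|x\|_0\le(1-\eps)m,$$
in time polynomial in $d$ and $\log(2+\|y\|_\infty)$. The degrees of the polynomials depend only on $\eps$.

In particular, for $m=2s$ every $x\in\Z^d$ with $\|x\|_0\le s$ is recovered from $\Phi x$ in polynomial time.
\end{theorem}

The plan is as follows. Theorem 1 is proved in 1 and 2. Its matrix turns out to be a Vandermonde matrix modulo $p$ written in an unusual basis, so the digit-by-digit method of \cite{R} applies. Euler's criterion, on which this rests, is a standard tool for determinants of Legendre symbols (see, e.g., \cite{S}).

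Theorem 2 is proved in 3--8, with primes that depend only on $d/m$ and $\eps$. Modulo one such prime we cut the coordinates into short blocks and decode the vectors whose support is evenly distributed among the blocks. Distributing errors by a random permutation is a familiar device in coding theory (see \cite{GS}). No single partition suits all supports, but a family of $O(\log(2d/m))$ partitions does. The main point is that the Chinese remainder theorem lets us store all of them in the \emph{same} $m$ rows, one for each prime. A random multiple of the product of the primes then makes the matrix MDS. Modulo a small prime a digit of $x$ is only determined up to a list, and we show that these lists do not multiply out of control.

\medskip
1. {\bf The minors of the character matrix.} Let $\omega$ be a primitive root modulo $p$ and $\zeta=\chi(\omega)$. The element $\omega^{m-1}\in\F_p^*$ has order $r$, so $\zeta\mapsto\omega^{m-1}$ defines a ring homomorphism $\psi:\Z[\zeta]\to\F_p$. We have $\psi(\chi(j))=j^{m-1}$ for all $j\in\F_p$. Therefore
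$$\psi(\phi_{ij})=(j-i)^{m-1}=\sum_{l=0}^{m-1}\binom{m-1}{l}(-i)^{m-1-l}\,j^l .$$
This says that $\psi(\Phi)=AV$. Here $A=\bigl(\binom{m-1}{l}(-i)^{m-1-l}\bigr)_{0\le i,l<m}$, and $V$ has the columns $(1,j,\dots,j^{m-1})^T$, $j\in\F_p$, and the column $(0,\dots,0,1)^T$ with index $\infty$. Since $m-1<p$, the binomial coefficients are nonzero in $\F_p$, and $A$ is invertible. Every maximal minor of $V$ is, up to sign, a Vandermonde determinant with distinct nodes. So every maximal minor of $\Phi$ has a nonzero image under $\psi$.

\medskip
2. {\bf Recovery for the character matrix.} First let $z\in\F_p^{p+1}$, $\|z\|_0\le m/2$, and let $\psi(\Phi)z$ be given. Its coordinates are the values at $X=0,\dots,m-1$ of the polynomial $z_\infty+\sum_jz_j(j-X)^{m-1}$. Interpolation gives $Vz$, that is, the sums $\sigma_l=\sum_{j\in\F_p}z_jj^l$ for $l<m-1$ and the number $\sigma_{m-1}+z_\infty$.

The minimal polynomial of the sequence $(\sigma_l)$ is $\prod(X-j)$, over the $j\in\F_p$ with $z_j\ne0$. If $z_\infty=0$, its degree is at most $m/2$ and we know $m$ terms. Otherwise its degree is at most $m/2-1$ and we know $m-1$ terms. We try both cases. We find the roots by evaluation on $\F_p$, the $z_j$ as the residues of the rational function $\sum_l\sigma_lX^{-l-1}=\sum_jz_j/(X-j)$, and then $z_\infty$. By 1, only one candidate has both the right image and at most $m/2$ nonzero coordinates. By (A) all this costs $p\log^{O(1)}p$ bit operations.

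Now write $x=\sum_lp^lz^{(l)}$ and $y=\Phi x=\sum_lp^ly^{(l)}$ with digits smaller than $p/2$ in absolute value. (Elements of $\Z[\zeta]$ are given by their coordinates in the power basis.) Each $z^{(l)}$ is supported in $\supp x$. Put $c^{(0)}=0$ and $c^{(l+1)}=(c^{(l)}+y^{(l)}-\Phi z^{(l)})/p$. By induction,
$$\Phi\sum_{i\ge l}p^{i-l}z^{(i)}=c^{(l)}+\sum_{i\ge l}p^{i-l}y^{(i)},$$
and $c^{(l)}$ has integer coordinates of size $O(m)$. Thus $\Phi z^{(l)}\equiv c^{(l)}+y^{(l)}\pmod p$, and $z^{(l)}$ is found as above. The product $\Phi z^{(l)}$ is computed by convolution. We stop when the digits of $y$ are exhausted and $c^{(l)}=0$. At that moment the remaining digits of $x$ vanish, because $\Phi$ is MDS. This happens after $O(1+\log_pM)$ steps, and Theorem 1 follows.

\medskip
3. {\bf Parameters and partitions.} We turn to Theorem 2. Let $a$ be the least even integer with $a\ge70/\eps$, and put
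$$s=\lfloor(1-\eps)m\rfloor,\quad \lambda=\frac{2d}m,\quad t=\Bigl\lceil\frac{\log d}{\log\lambda}\Bigr\rceil,\quad u=a^2(2a+1),\quad w=ut.$$
Then $2\le\lambda\le d\le\lambda^t\le d^2$ and $\lambda^m\ge1+m(\lambda-1)\ge d$.

If $m<aw$, there are at most $(e\lambda)^m\le\lambda^{3aw}\le d^{6au}$ sets of $s$ columns, and we can solve the system on each of them. In this case only the MDS property is needed, and it is provided by 6 with $Q=1$, $H=0$, $d'=d$. From now on $m\ge aw$. Put
$$n=\Bigl\lfloor\Bigl(1-\frac{34}a\Bigr)\frac mw\Bigr\rfloor,\qquad h=\frac{nw}a,\qquad B=\Bigl\lceil\frac dn\Bigr\rceil,\qquad d'=nB.$$
We have $nw\ge(1-35/a)m\ge(1-\eps/2)m$. Consequently
\begin{equation}\label{par}
s\le(1-\eps/2)nw,\qquad nw\ge m/2,\qquad d'\le\lambda m,\qquad B\le2\lambda w.
\end{equation}
We construct a matrix with $d'$ columns and delete the extra ones at the end.

Consider a partition of the $d'$ coordinates into blocks $D_0,\dots,D_{n-1}$ of size $B$. A block is \emph{heavy} for a set $I$ if it contains more than $w$ elements of $I$. We call $I$ \emph{spread} if $|I|\le s$ and the heavy blocks contain at most $h$ elements of $I$ in total. A spread set has at most $n/a$ heavy blocks, and its subsets are spread.

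Fix $I$ with $|I|=s$ and choose the partition uniformly at random. If $I$ is not spread, then some family of $j$ blocks contains at least $x_0=\max(jw,h)$ elements of $I$. For a fixed family the expected number is $js/n\le(1-\eps/2)x_0$. By (D), the probability that $I$ is not spread is at most
$$2^ne^{-\eps^2h/8}\le\exp\bigl(n-600\,nw/a^3\bigr)\le e^{-m/a^3};$$
we used $\eps\ge70/a$, $w\ge a^3$ and \eqref{par}. Take $L=\lceil2a^3\ln(e\lambda)\rceil$ independent partitions. There are at most $(e\lambda)^m$ sets $I$. So, except with probability $(e\lambda)^{-m}$,
\begin{equation}\label{cover}
\text{every set of size at most $s$ is spread for one of the $L$ partitions.}
\end{equation}

Let $P=(6\lambda)^{4a}$; note that $L\le P$. By Chebyshev's estimates we can choose distinct primes $p_1,\dots,p_L$ in $[P,P^2]$. We assign $p_i$ to the $i$-th partition.

\medskip
4. {\bf The matrix modulo one prime.} Fix one partition and its prime $p$, and let $q=p^{3t}$. For $z\in\F_p^{d'}$ we write $z_b\in\F_p^B$ for its restriction to $D_b$. We need three ingredients.

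\emph{Checks inside a block.} Choose independent uniform matrices $T$ and $U$ over $\F_p$, of sizes $(w+w/a)\times B$ and $3w\times B$. We require that

(i) no $2a+1$ linearly independent $w$-sparse vectors have the same image under $T$;

(ii) $Tz\ne0$ if $0<\|z\|_0\le w+w/(2a)$;

(iii) $Uz\ne0$ if $0<\|z\|_0\le2w$.

\noindent By \eqref{par}, for an integer $v\ge w$ the number of $v$-sparse vectors in $\F_p^B$ is at most $(2e\lambda p)^v\le p^{v(1+1/(4a))}$. Given $2a+1$ independent vectors, their images coincide with probability $p^{-(2a+2)w}$. The union bound shows that (i) fails with probability at most $p^{-w/4}$ (this is the argument of \cite{ZP}). In the same way (ii) and (iii) fail with probabilities at most $p^{-w/(8a)}$ and $p^{-w/2}$. Since $w/(8a)\ge2t$, the total probability of failure for all $L$ primes is at most $3LP^{-2t}\le1/(2d)$. We identify $\F_p^{3w}$ with $\F_q^u$, so that $Uz_b\in\F_q^u$.

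\emph{Checks connecting the blocks.} Let $\gamma$ generate $\F_q^*$; note that $q-1>nu$. For $f\in\F_q[X]$ put $f_b=(f(\gamma^{bu+i}))_{0\le i<u}$, $0\le b<n$. The vectors $(f_b)_b$ with $\deg f<(1-3/a)nu$ form a folded Reed--Solomon code \cite{GR}. Let $E$ be a parity check matrix of this code. It has $3nu/a$ rows over $\F_q$, which amounts to $9h$ rows over $\F_p$.

\emph{Checks for the heavy blocks.} By (B) there is a function field over $\F_{p^2}$ with distinct rational places $P_0,P_1,\dots,P_{d'}$ and genus $g\le2\lambda m/(p-1)\le2h$. Write $\LL_j$ for the Riemann--Roch space of $jP_0$. Let $Gz$ consist of the sums $\sum_{i\ge1}z_if(P_i)$, where $f$ runs over a basis of $\LL_{4h+3g}$. Over $\F_p$ the matrix $G$ has at most $2(4h+3g+1)\le24h$ rows. By the Riemann--Roch theorem, functions from $\LL_j$ take arbitrary values at any $j-2g$ of the places $P_1,\dots,P_{d'}$. In particular,
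\begin{equation}\label{ag}
\text{any $4h+g$ columns of $G$ are linearly independent.}
\end{equation}

A vector $z$ with $\|z\|_0\le2h$ is recovered from $Gz$ by the basic algorithm of \cite{SV}, which we recall. Solve a linear system to find a nonzero $f\in\LL_{2h+g}$ such that $\sum_iz_if(P_i)f'(P_i)=0$ for all $f'\in\LL_{2h+2g}$. A solution exists, since $\dim\LL_{2h+g}>2h$ and any $f$ vanishing on $\supp z$ will do. Conversely, every solution vanishes on $\supp z$, because $f'$ takes arbitrary values there. The function $f$ has at most $2h+g$ zeros, so by \eqref{ag} a second linear system gives $z$.

Now define an $\F_p$-linear map
$$H_pz=\bigl((Tz_b)_b,\ E\,(Uz_b)_b,\ Gz\bigr).$$
Its matrix has at most $nw+h+9h+24h=(1+34/a)nw\le m$ rows. We add zero rows to have exactly $m$.

\medskip
5. {\bf Finding one digit.} Put $\kappa=u/a$. Given a vector of $\F_p^m$, the following procedure produces a list of at most $q^\kappa$ vectors. The list contains every $z$ with spread support that has this vector as its image $H_pz$.

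{\bf Procedure.} For each $b$, enumerate the $w$-sparse vectors of $\F_p^B$ whose image under $T$ is $Tz_b$. Let $V_b$ be the $\F_q$-span of their images under $U$. By (i), $\dim V_b\le2a$. The unknown vector $\tau=(Uz_b)_b$ satisfies $\tau_b\in V_b$ for every block that is not heavy, hence for at least $(1-1/a)n$ blocks.

We find a list of candidates for $\tau$ by the method of Guruswami and Wang \cite{GW}. Choose any $\tau^0$ with $E\tau^0=E\tau$. Then $\tau-\tau^0=(f_b)_b$ for some $f$ with $\deg f<(1-3/a)nu$. For blocks that are not heavy, $f_b$ lies in the known space $W_b=V_b+\F_q\tau^0_b$, of dimension at most $2a+1$. Find polynomials $A_0,\dots,A_{\kappa-1}$ of degree less than $nu/a$, not all zero, such that
$$\sum_{j<\kappa}A_j(\gamma^{bu+i})\,v_{i+j}=0\qquad(0\le b<n,\ \ v\in W_b,\ \ 0\le i\le u-\kappa).$$
This is possible, since there are $(2a+1)nu$ unknowns and at most $(2a+1)n(u-\kappa+1)$ independent conditions. The polynomial $\sum_jA_j(X)f(\gamma^jX)$ has degree less than $(1-2/a)nu$. It has at least $(1-1/a)n(u-\kappa+1)>(1-2/a)nu$ roots. Hence
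\begin{equation}\label{feq}
\sum_{j<\kappa}A_j(X)f(\gamma^jX)=0.
\end{equation}
After dividing by a power of $X$ we may assume that not all $A_j(0)$ vanish. If $X^l$ is the lowest term of a nonzero solution of \eqref{feq}, then $\sum_jA_j(0)\gamma^{jl}=0$. This holds for fewer than $\kappa$ values $l<q-1$. So the solutions of degree less than $(1-3/a)nu$ form a linear space of dimension less than $\kappa$. We enumerate it and obtain at most $q^\kappa$ candidates for $\tau$.

For each candidate $\tau'$, let $z'_b$ be the $w$-sparse vector with $Uz'_b=\tau'_b$, or zero if there is none. It is unique by (iii) and is found by enumeration. If $\tau'=\tau$, then $z'$ and $z$ agree outside the heavy blocks, so $\|z-z'\|_0\le h+wn/a=2h$. We decode $Gz-Gz'$ as in 4, add $z'$, and put the result in the list. A candidate for which the decoding fails is dropped. This completes the procedure.

We shall also need the following separation property.
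\begin{equation}\label{sep}
\begin{gathered}
\text{If $J$ is spread, }H_pz=H_pz'\text{ and}\\
|\supp z\setminus J|\le\frac h{2a},\quad|\supp z'\setminus J|\le\frac h{2a},\quad\text{then }z=z'.
\end{gathered}
\end{equation}
Indeed, let $J'=(\supp z\cup\supp z')\setminus J$, so that $|J'|\le h/a$. By (ii), a block on which $z\ne z'$ contains more than $w+w/(2a)$ elements of $J\cup J'$. Either this block is heavy for $J$, or $|D_b\cap J|\le w\le2a|D_b\cap J'|$. Therefore $\|z-z'\|_0\le h+(2a+1)|J'|\le4h$. Since $G(z-z')=0$, \eqref{ag} gives $z=z'$.

\medskip
6. {\bf The integer matrix.} Let $Q=p_1\cdots p_L$. Let $H$ be the matrix with elements in $[0,Q)$ that is congruent to $H_{p_i}$ modulo $p_i$ for every $i$. We set
$$\Phi=H+Q\,\Xi,$$
where $\Xi$ is a random integer matrix independent of $H$. To prove that $\Phi$ is MDS we need a singularity estimate with an arbitrary shift. Estimates of this strength without a shift are in \cite{VWW}, \cite{KL}. The proof follows the method of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, with the level set argument of Hal\'asz \cite{Ha}.

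\begin{lemma}
There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$ be an integer, $N=K^3$, $m\ge2$, and let $A$ be a rational $m\times m$ matrix. If the elements of the $m\times m$ matrix $\Xi$ are independent and distributed as $\mathrm{Bin}(2N,1/2)-N$, then $\mathsf P(\det(A+\Xi)=0)\le K^{-m/9}$.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_m$ be the columns of $Z=A+\Xi$, and let $\xi$ be a column of $\Xi$. An element of $\Xi$ has characteristic function $\cos^{2N}\pi\theta\le e^{-N\sin^2\pi\theta}$. Let $Y$ be an auxiliary vector whose $m$ independent coordinates have characteristic function $e^{-K\sin^2\pi\theta}$; each is a difference of two Poisson variables with mean $K/4$. By Fourier inversion, the atoms of these two distributions are at most $N^{-1/2}$ and $K^{-1/2}$. On an affine subspace of codimension $j$, some $j$ coordinates are determined by the others. So $\xi$ and $Y$ lie in such a subspace with probabilities at most $N^{-j/2}$ and $K^{-j/2}$.

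We first reduce to matrices of rank $m-1$. Exposing the columns one at a time gives $\mathsf P(\det Z=0)\le\sum_{j\ge1}N^{-j/2}\le1/2$. Replace the columns of $Z$ one by one with those of an independent copy $Z'$. Every intermediate matrix is distributed as $Z$. If $Z$ is singular and $Z'$ is not, the last singular matrix in this sequence has rank $m-1$. Hence
$$\mathsf P(\det Z=0)\le2m\,\mathsf P(\operatorname{rank}Z=m-1).$$

If the rank is $m-1$, the columns span a hyperplane $V=v^\perp$ with $v\in\Z^m$. Put $\rho(V)=\max_c\mathsf P(\langle v,\xi\rangle=c)$, so that $\mathsf P(Z_i\in V)\le\rho(V)$ for every $i$. We divide the hyperplanes into three classes.

If $\|v\|_0<m/2$, some row of $Z$ lies in the span of fewer than $m/2$ other rows. This has probability at most $m2^mN^{-m/4}$.

Consider the hyperplanes with $\rho(V)\le K^{-m/8}$. Some $m-1$ columns span $V$, and the remaining one lies in it. The total probability for this class is at most $mK^{-m/8}$.

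Finally, let $\|v\|_0\ge m/2$ and $\rho=\rho(V)>K^{-m/8}$. Put $F(\theta)=\sum_i\sin^2\pi v_i\theta$ on $\mathbb R/\Z$ and $S(\sigma)=\{\theta:F(\theta)\le\sigma\}$. The function $\sqrt F$ is subadditive, so the sum of $K$ copies of $S(\sigma/N)$ is contained in $S(\sigma/K)$. The mean of $F$ is at least $m/4$, so $|S(\sigma/K)|<1$ for $\sigma<Km/4$. For these $\sigma$, (C) gives $|S(\sigma/N)|\le|S(\sigma/K)|/K$. With $\beta=\mathsf P(Y\in V)=\int_0^1e^{-KF}d\theta$ we obtain
$$\rho\le\int_0^1e^{-NF}d\theta=\int_0^\infty e^{-\sigma}|S(\sigma/N)|\,d\sigma\le\frac\beta K+e^{-Km/4}.$$
For large $K$ the last term is at most $\rho/2$. Thus $\beta\ge K\rho/2\ge2K^{-m/4}$.

Let $\ell=\lceil m/2\rceil\le m-1$, and let $Y_1,\dots,Y_\ell$ be independent copies of $Y$, independent of $Z$. They are linearly independent vectors of $V$ with probability at least $(\beta-K^{-m/4})^\ell\ge(K\rho/4)^\ell$. Suppose that this happens and that the columns of $Z$ span $V$. Then, for some set $J$ of size $m-1-\ell$, the $Y_i$ and the $Z_j$, $j\in J$, span $V$, and the other $\ell+1$ columns lie in $V$. By independence,
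$$(K\rho/4)^\ell\,\mathsf P(Z_1,\dots,Z_m\text{ span }V)\le\rho^{\ell}\sum_J\mathsf P\bigl((Y_i)_{i\le\ell},(Z_j)_{j\in J}\text{ span }V\bigr).$$
Cancel $\rho^\ell$ and sum over $V$. For fixed $J$ the events on the right are disjoint, so the third class has probability at most $2^m(4/K)^{m/2}$.

The sum of the three bounds, multiplied by $2m$, is at most $K^{-m/9}$ when $K_0$ is large enough.
\end{proof}

Take $K=\lceil\max(K_0,(e\lambda)^{18})\rceil$, and let the $m\times d'$ matrix $\Xi$ have independent elements with the distribution from the lemma. Apply the lemma to each of the at most $(e\lambda)^m$ square submatrices of $Q^{-1}H+\Xi$ of order $m$. It follows that $\Phi$ is MDS except with probability $(e\lambda)^{-m}$.

\medskip
7. {\bf Finding all digits.} Assume \eqref{cover}, (i)--(iii) for all primes, and that $\Phi$ is MDS. Let $y\in\Z^m$ be given, and let $\nu$ be the least integer with $2^\nu\ge(m|\Phi|)^m(1+\|y\|_\infty)$. An $s$-sparse solution $x$ of $\Phi x=y$ is determined by its support. By Cramer's rule its nonzero coordinates are quotients of integers of absolute value at most $2^\nu$. So for every prime $p$ the nonzero coordinates of $p^\nu x$ have $p$-adic valuation between $0$ and $2\nu$. In particular, $p^\nu x$ modulo $p^{2\nu+1}$ has the same support as $x$.

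We do the following for each of the $L$ partitions and its prime $p$. Let
$$\mathcal X_j=\{\bar x\in\{0,\dots,p^j-1\}^{d'}:\ \supp\bar x\text{ is spread},\ \ \Phi\bar x\equiv p^\nu y\pmod{p^j}\},$$
so that $\mathcal X_0=\{0\}$. Every element of $\mathcal X_{j+1}$ has a unique representation $\bar x+p^jz$ with $\bar x\in\mathcal X_j$ and $z\in\{0,\dots,p-1\}^{d'}$. We call it a child of $\bar x$. Its support is $\supp\bar x\cup\supp z$. Thus $z$ has spread support, and
$$H_pz\equiv\frac{p^\nu y-\Phi\bar x}{p^j}\pmod p.$$
We apply the procedure from 5 to the right-hand side and keep those $\bar x+p^jz$ that belong to $\mathcal X_{j+1}$. This finds all children of $\bar x$; there are at most $q^\kappa$ of them.

The sets $\mathcal X_j$ stay small for the same reason as the lists for interleaved codes in \cite{GGR}. Call a step from $\bar x$ to a child \emph{long} if it adds more than $h/(2a)$ elements to the support. By \eqref{sep} with $J=\supp\bar x$, at most one step from $\bar x$ is not long. Supports only grow and have at most $s\le ah$ elements. So a path starting at $\mathcal X_0$ contains at most $2a^2$ long steps. A path of given length is determined by the positions of its long steps and the children chosen at them. Therefore
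\begin{equation}\label{size}
|\mathcal X_j|\le(1+jq^\kappa)^{2a^2}.
\end{equation}

For each $\bar x\in\mathcal X_{2\nu+1}$ we solve $\Phi x=y$ over $\Q$ on the columns in $\supp\bar x$, and output the solution if there is one. Every output is an $s$-sparse solution. Conversely, let $x$ be such a solution. By \eqref{cover}, its support is spread for one of the partitions. For the corresponding prime, the residue of $p^\nu x$ belongs to $\mathcal X_{2\nu+1}$ and has the same support as $x$. So $x$ is found. If $s\le m/2$, there is at most one solution, since $\Phi$ is MDS.

\medskip
8. {\bf The size of the elements and the number of operations.} We have $|\Phi|\le Q(K^3+1)$, where $\log Q\le2L\log P=O(a^4\log^2\lambda)$ and $\log K=O(\log\lambda)$. This is the required bound. The total probability of failure in 3, 4 and 6 is at most $2(e\lambda)^{-m}+1/(2d)<1/d$.

Each prime satisfies $p\le P^2\le\lambda^{32a}$, so $p^t\le d^{64a}$. Hence $q^\kappa$ is bounded by a power of $d$ depending only on $\eps$. The same is true of the number of $w$-sparse vectors in a block, which is at most $p^{2w}=(p^t)^{2u}$. The field $\F_q$ and the generator $\gamma$ can be found by enumeration, the matrix $G$ is computed by (B), and an element of $\Xi$ takes $2K^3=d^{O(1)}$ random bits. So the construction and the procedure both run in polynomial time. Finally, $\nu$ is polynomial in $d$ and $\log(2+\|y\|_\infty)$, and by \eqref{size} so is the number of calls to the procedure. Theorem 2 is proved.

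\medskip
{\bf Remark 1.} Suppose that an $m\times d$ MDS matrix over any field has $k<m$ distinct elements. Two rows agree in at most $m-1$ columns, while in each column at least $m^2/k-m$ ordered pairs of distinct rows agree. This gives Plotkin's bound $d\le k(m-1)^2/(m-k)$. For $m>(r-1)^2$ it follows that an MDS matrix of the size in Theorem 1 has at least $r$ distinct elements; ours has $r+1$. Replacing each element by an integer representative of its image under $\psi$ gives an explicit \emph{integer} MDS matrix with $r+1$ distinct elements. For $r>2$, however, these integers grow with $p$.

\medskip
{\bf Remark 2.} The ratio $d/m=2$ is the limit for bounded integer rows that reduce to polynomials of degree less than $m$ on $\F_p$. Let $f:\F_p\to\Z$ be nonconstant, $|f|\le k$, and let $f$ be congruent modulo $p$ to a polynomial of degree less than $m$. Then $\sum_{j=0}^{p-1}f(j)\binom jl\equiv0\pmod p$ for $l<p-m$. So for a primitive $p$-th root of unity $\eta$, the nonzero number $\sum_jf(j)\eta^j$ is divisible by $(1-\eta)^{p-m}$, and its norm is at least $p^{p-m}$. By Parseval's identity and the inequality of means, this norm is at most $(p^2k^2/(p-1))^{(p-1)/2}$. Hence
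$$k\ge\sqrt{p-1}\;p^{-(m-1)/(p-1)},$$
which is a positive power of $p$ when $m\le(1/2-\delta)p$ with fixed $\delta>0$.

\medskip
{\bf Remark 3.} Two questions are not settled here. For a fixed ratio $d/m>2$ we have no deterministic construction with bounded integer elements, and we cannot verify efficiently that the random choices in Theorem 2 were successful. Also, we do not know whether the bound $\log^2(2d/m)$ can be lowered to $\log(2d/m)$, which by \cite{FKS} and \cite{KL} is the right order when efficient recovery is not required.

\begin{thebibliography}{99}

\bibitem{R}
K.S. Ryutin, The algorithm for the recovery of integer vector via linear measurements, arXiv:1905.02687.

\bibitem{FKS}
L. Fukshansky, D. Needell, B. Sudakov, An algebraic perspective on integer sparse recovery, {\it Applied Mathematics and Computation} {\bf 340} (2019), 31--42.

\bibitem{K}
S.V. Konyagin, On the recovery of an integer vector from linear measurements, {\it Mathematical Notes} {\bf 104} (2018), 859--865.

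\bibitem{KS}
S.V. Konyagin, B. Sudakov, An extremal problem for integer sparse recovery, arXiv:1904.08661.

\bibitem{KL}
S.R. Karingula, S. Lovett, Singularity of random integer matrices with large entries, arXiv:2010.12081.

\bibitem{BCP}
J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K.Z. Zheng, Algorithmic list decoding of Reed--Solomon codes up to capacity, arXiv:2609.08005.

\bibitem{GG}
J. von zur Gathen, J. Gerhard, {\it Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.

\bibitem{GSR}
A. Garcia, H. Stichtenoth, H.-G. R\"uck, On tame towers over finite fields, {\it J. Reine Angew. Math.} {\bf 557} (2003), 53--80.

\bibitem{He}
F. Hess, Computing Riemann--Roch spaces in algebraic function fields and related topics, {\it J. Symbolic Comput.} {\bf 33} (2002), 425--445.

\bibitem{Kn}
M. Kneser, Summenmengen in lokalkompakten abelschen Gruppen, {\it Math. Z.} {\bf 66} (1956), 88--110.

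\bibitem{Ho}
W. Hoeffding, Probability inequalities for sums of bounded random variables, {\it J. Amer. Statist. Assoc.} {\bf 58} (1963), 13--30.

\bibitem{S}
Z.-W. Sun, On some determinants with Legendre symbol entries, {\it Finite Fields Appl.} {\bf 56} (2019), 285--307.

\bibitem{GS}
V. Guruswami, A. Smith, Optimal rate code constructions for computationally simple channels, {\it J. ACM} {\bf 63} (2016), no. 4.

\bibitem{ZP}
V.V. Zyablov, M.S. Pinsker, List concatenated decoding, {\it Problemy Peredachi Informatsii} {\bf 17} (1981), no. 4, 29--33.

\bibitem{GR}
V. Guruswami, A. Rudra, Explicit codes achieving list decoding capacity: error-correction with optimal redundancy, {\it IEEE Trans. Inform. Theory} {\bf 54} (2008), 135--150.

\bibitem{SV}
A.N. Skorobogatov, S.G. Vl\u{a}du\c{t}, On the decoding of algebraic-geometric codes, {\it IEEE Trans. Inform. Theory} {\bf 36} (1990), 1051--1060.

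\bibitem{GW}
V. Guruswami, C. Wang, Linear-algebraic list decoding for variants of Reed--Solomon codes, {\it IEEE Trans. Inform. Theory} {\bf 59} (2013), 3257--3268.

\bibitem{VWW}
S.S. Vempala, R. Wang, D.P. Woodruff, The communication complexity of optimization, arXiv:1906.05832.

\bibitem{KKS}
J. Kahn, J. Koml\'os, E. Szemer\'edi, On the probability that a random $\pm1$-matrix is singular, {\it J. Amer. Math. Soc.} {\bf 8} (1995), 223--240.

\bibitem{Ha}
G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, {\it Period. Math. Hungar.} {\bf 8} (1977), 197--211.

\bibitem{GGR}
P. Gopalan, V. Guruswami, P. Raghavendra, List decoding tensor products and interleaved codes, arXiv:0811.4395.

\end{thebibliography}
\end{document}
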